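# Learning Mixed Multinomial Logit Models with More Types than Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many types of users can be recovered when each user answers only a few pairwise comparisons. For the mixed multinomial logit (MNL) model on $n$ items, with comparisons drawn from a set of $N$ pairs, Oh and Shah learn up to about $N^{2/7}$ incoherent types from three comparisons per user. We show that two comparisons per user suffice to learn $N/\mathrm{polylog}(n)$ types with polynomial time and samples. When all pairs are available, this is nearly $n^2$ types. The guarantee holds for an arbitrary mixture whose parameters have been randomly perturbed by an inverse-polynomial amount, with no incoherence or separation assumption. It is optimal up to logarithmic factors: from polynomially many such users, no estimator can learn more than $O(N\log n)$ types.

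With $\ell\ge2$ comparisons per user we learn $N^{\ell/2}/\mathrm{polylog}(n)$ types. For odd $\ell$ we assume that the utilities of each type leave no gaps in their range. The algorithm flattens the moment tensor so that the two items of a comparison fall on opposite sides, and uses the small numerical rank of an MNL comparison matrix.

## 1 Introduction

**Background.** Mixed MNL models are popular because they can approximate every random utility model [1]. This requires many components: about $n$ of them in the worst case, up to logarithmic factors [2]. Preference data, however, usually contains very little about any one person. It is therefore important to know how rich a population can be reconstructed from many users who each give two or three answers.

**Mixed MNL.** There are $n$ items and $r$ types. Type $a$ makes up a fraction $q_a$ of the population and gives item $i$ a weight $w_i^{(a)}=\exp(\theta_i^{(a)})$. We call $\theta_i^{(a)}$ a utility. Asked to compare $i$ with $j$, a user of type $a$ answers $+1$ with probability $w_i^{(a)}/(w_i^{(a)}+w_j^{(a)})$ and $-1$ otherwise. The expected answer is
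$$g\big(\theta_i^{(a)}-\theta_j^{(a)}\big),\qquad g(z)=\tanh(z/2).$$

**Brief history.** Some mixtures are not identifiable from short comparisons [3], so an assumption is needed. The closest work to ours is that of Oh and Shah [4], who decompose the second and third moments of the answers. They need three comparisons per user, an incoherent second moment of rank $r$, and at least of order $r^{3.5}$ pairs.

Later work studies identifiability from full rankings [5], mixtures of two components [6, 7], and the clustering of users who each give many answers [8]. Mixtures of fixed permutations are treated in [9, 10], and [11] is a recent survey.

One can also regard the $\ell$-th moment as a general tensor of order $\ell$ and dimension $N$. For $\ell=2$ this determines the components only up to a rotation. For $\ell\ge3$, Jennrich's algorithm [12] handles about $N^{\lfloor(\ell-1)/2\rfloor}$ randomly perturbed components [13]. For even $\ell\ge4$, the FOOBI algorithm and its extensions handle about $N^{\ell/2}$ [14, 15]. For $\ell=3$, about $N^{3/2}$ components can be handled if they are uniformly random [16], while the guarantees for generic components are linear in $N$ [17]. These results let all $N$ coordinates of a component vary freely. An MNL component has only $n-1$ degrees of freedom.

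**Problem.** We use the observation model of [4]. The learner chooses a graph $G$ on the items with $N$ edges. Each user has a hidden type drawn from $q$, is shown $\ell$ distinct uniformly random edges, and answers them independently given the type. For which $r$ can all parameters be recovered with polynomial time and samples?

If a user instead answers from a single sampled MNL ranking, answers on pairs that share an item are dependent, but answers on disjoint pairs remain independent. Our algorithm uses only disjoint pairs, so it works in that model too.

**Contributions.** For two comparisons per user we answer the question up to logarithmic factors: the limit is $r\approx N$, and it is reached in polynomial time (Theorems 1 and 3). The guarantee is in the sense of smoothed analysis [18], in its bounded-density form [19]. For every $\ell\ge2$ we reach $r\approx N^{\ell/2}$ (Theorems 1 and 2). For even $\ell\ge4$ this is the exponent that [14, 15] would suggest. The cases of $\ell=2$ and of odd $\ell$ rely on the structure of the logit model.

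The idea is easiest to see for $\ell=2$. The second moment has four item indices $(i,j,i',j')$. Its usual arrangement, with rows $(i,j)$ and columns $(i',j')$, gives the span of the types' comparison matrices. We also arrange it with rows $(i,i')$ and columns $(j,j')$. Each type then contributes a Kronecker product of two matrices of logarithmic numerical rank. The sum has a large approximate null space as long as $r\le N/\mathrm{polylog}(n)$. This null space distinguishes the product of two matrices of one type from a product that mixes two types, which removes the rotation.

There are two difficulties. The singular values decay without a gap, so the null space is not well defined. Also, a null vector of a sum need not annihilate the summands. We handle the first with a regularized projector and bounds that depend only on dimension counts. We handle the second with a bounded-variation estimate for a resolvent.

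Several ingredients are borrowed. The small numerical rank of Cauchy-like matrices is classical [20]. The rearrangement is the partial transpose, whose range is used to test separability in quantum information [21]. Eliminating cross terms by a linear test and then diagonalizing follows FOOBI [14]. Leave-one-out distances and decoupling come from [13, 15, 22]. Lemma B.4 is a quantitative form of an observation of Flanders [23]: every member of a linear space of matrices maps the kernel of a member of maximal rank into that member's image.

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_2$ is the operator norm. Distances to subspaces are Euclidean. Two subspaces are *within $\zeta$* if their orthogonal projectors differ by at most $\zeta$ in operator norm. The number $\ell$ is fixed, and constants may depend on it.

## 2 Main result

**Definitions.** Choose disjoint *groups* $I_1,J_1,\dots,I_\ell,J_\ell\subset[n-1]$ of $p$ items each, and call $(I_t,J_t)$ *block* $t$. The graph $G_p$ consists of all edges between $I_t$ and $J_t$ for every $t$, together with all edges at item $n$. It has $\ell p^2+n-1$ edges.

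Our algorithm works on any graph containing $G_p$. For large $n$, a budget of $N$ edges with $2n\le N\le\binom n2$ allows $p=\Theta(\sqrt N)$. The complete graph allows $p=\lfloor(n-1)/2\ell\rfloor$.

An estimate is *$\varepsilon$-accurate* if it lists exactly $r$ types and, after relabeling,
$$|\hat q_a-q_a|\le\varepsilon,\qquad \big|\hat\theta_i^{(a)}-(\theta_i^{(a)}-\theta_n^{(a)})\big|\le\varepsilon\qquad\text{for all }a\in[r],\ i<n.$$
Let $b\ge e$ bound the dynamic range of the weights, and let $\rho,\varepsilon,\delta\in(0,1)$. Put
$$\Lambda=\frac{nb}{\rho\,\varepsilon\,\delta},\qquad L=\log b\cdot\log\Lambda .$$

**Sufficient conditions for learning.** We use the following conditions.

- **C1 (perturbed utilities).** The $\theta_i^{(a)}$ are independent, lie in $[0,\log b]$, and have densities bounded by $1/\rho$. Their laws are otherwise arbitrary, may all differ, and are unknown.
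- **C2 (perturbed proportions).** $q_a=u_a/\sum_c u_c$, where the $u_a\in[\rho,1]$ are independent of each other and of the utilities, and have densities bounded by $1/\rho$.
- **C3 (no gaps), with parameters $\kappa,x_0\in(0,1]$.** The utilities of type $a$ are supported in a nonrandom interval $\Omega_a\subset[0,\log b]$. For each type $a$ and each group, every subinterval of $\Omega_a$ of relative length $x\ge x_0$ contains at least $\kappa xp$ of that group's utilities.

Probabilities below are over both the parameters and the users.

**Theorem 1.** *For every even $\ell\ge2$ there is a constant $C$ with the following property. Suppose that $G\supseteq G_p$, that C1 and C2 hold, and that*
$$r\le\Big(\frac{p}{CL}\Big)^{\ell}.$$
*Then Algorithm 1 with test A uses $\Lambda^C$ users and time, and is $\varepsilon$-accurate with probability at least $1-\delta$.*

Under C3, both the parity restriction and the perturbation of $q$ can be dropped.

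**Theorem 2.** *For every $\ell\ge2$ there is a constant $C$ with the following property. Suppose that $G\supseteq G_p$, that C1 holds, that $q$ is any fixed distribution with $\min_a q_a\ge\rho/r$, and that*
$$r\le\Big(\frac{\kappa}{CL}\Big)^{C}p^{\ell}.$$
*Then Algorithm 1 with test B uses $\Lambda^C$ users and time. The probability that C3 holds with $x_0=1/(CL^2)$ and the output is not $\varepsilon$-accurate is at most $\delta$.*

The converse holds for every graph and every estimator, efficient or not.

**Theorem 3.** *Let $\ell\ge1$, $n\ge4$ and $r\le2^n$, and let $G$ have $N$ edges. Let the utilities be i.i.d. uniform on $[0,1]$, and let $q$ be independent of them. If some estimator based on $m\ge2$ users is $\frac1{100}$-accurate with probability at least $\frac12$, then*
$$r\le C\,\frac{N^\ell\log m}{n}.$$
*If $\ell$ is even, then also $r\le C N^{\ell-1}\log m$. Here $C$ depends only on $\ell$.*

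**An illustration of the theorems.** Start from any mixture with bounded dynamic range. Its types may be strongly correlated or even identical. Add independent uniform noise of width $n^{-100}$ to its utilities and proportions, and renormalize the proportions. Let $\varepsilon$ and $\delta$ be inverse polynomials. By Theorem 1, two comparisons per user suffice to learn the resulting mixture in polynomial time whenever $r\le cN/\log^2 n$. By Theorem 3, no such guarantee can hold beyond $r=O(N\log n)$.

Next consider the example of [4], in which the weights are i.i.d. uniform on $[1,2]$ and the proportions are equal.

**Proposition 2.1.** *This example satisfies C1 with $b=e$ and $\rho=1/2$. It satisfies C3 with $\kappa=1/4$, except with probability $O(r/x_0)\,e^{-cpx_0}$.*

So Theorem 2 applies to it. The table gives the number of types on the complete graph, with logarithmic factors omitted. The last column assumes polynomially many users.

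| Comparisons per user | Allowed by [4] | Learned here | Limit from Theorem 3 |
|---|---|---|---|
| 1 | – | – | $n$ |
| 2 | – | $n^2$ | $n^2$ |
| 3 | at most $n^{4/7}$ | $n^3$ | $n^5$ |

Thus two is the smallest number of comparisons that allows polynomially more types than items. With three comparisons there can be far more types than pairs, although the second moment can then no longer have rank $r$.

## 3 Algorithm

Each group $I$ is one mode of a tensor. Let $E_I\subset\mathbb R^I$ be the space of vectors with sum zero. For a set $S$ of groups put $E_S=\bigotimes_{I\in S}E_I$, and let $E$ be the product over all $2\ell$ groups.

Let $P_a^t\in E_{I_t}\otimes E_{J_t}$ be the matrix $\big(g(\theta^{(a)}_i-\theta^{(a)}_j)\big)_{i\in I_t,\,j\in J_t}$ with its rows and columns centered. Define
$$T_a=\bigotimes_{t=1}^{\ell}P_a^t,\qquad F_a^t=\bigotimes_{s\ne t}P_a^s,\qquad \mathcal Z=\operatorname{span}\{T_1,\dots,T_r\}.$$
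We use the moments
$$M=\sum_a q_aT_a,\qquad M^t=\sum_a q_aF_a^t,\qquad M^{t,i}=\sum_a q_a\,g\big(\theta_i^{(a)}-\theta_n^{(a)}\big)F_a^t. \tag{1}$$
In the last of these, $i<n$ is an item that lies in no block other than $t$. Every $i<n$ qualifies for some $t$. Before centering, each entry of these tensors is the expected product of one user's answers on at most $\ell$ disjoint edges of $G_p$.

Let $\eta=\Lambda^{-C_0}$ for a large constant $C_0$.

> **Algorithm 1**
> 1. Estimate the tensors in (1) by empirical averages, and center them.
> 2. From the estimate $\hat M$, compute an estimate $\hat{\mathcal Z}$ of $\mathcal Z$ (Phase 1).
> 3. Split $\hat{\mathcal Z}$ into the individual $T_a$, and read off the parameters (Phase 2).

From here on, $\mathrm{poly}$ denotes a factor $\Lambda^{O(1)}$ whose exponent depends only on $\ell$, and in particular **not on $C_0$**. An event holds *w.h.p.* if it fails with probability at most $\Lambda^{-C'}$, where $C'$ can be made as large as needed by increasing the exponents in $\mathrm{poly}$.

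### 3.1 Phase 1: The span of the components

For a set $S$ of $\ell$ groups and $Z\in E$, let $Z_S$ be the flattening of $Z$ with rows indexed by the modes in $S$. Define the operator
$$R_S=\eta^2\big(\hat M_S\hat M_S^{T}+\eta^2\,\mathrm{Id}\big)^{-1}$$
on $E_S$. It is a regularized projector onto the orthogonal complement of the column space of $\hat M_S$. It acts on a tensor in $E$ through the modes in $S$.

Let $S_0=\{I_1,\dots,I_\ell\}$. The flattening along $S_0$ cuts through every comparison. For even $\ell$, let $S_1$ consist of the groups of the first $\ell/2$ blocks. We define a linear map $\mathcal L$ on $E$ in one of two ways:
$$\text{Test A:}\quad \mathcal LZ=\big(R_{S_1}Z,\ R_{S_1^c}Z,\ R_{S_0}R_{S_0^c}Z\big);\qquad\qquad \text{Test B:}\quad \mathcal LZ=(R_SZ)_{|S|=\ell}.$$
Phase 1 returns the span $\hat{\mathcal Z}$ of the right singular vectors of $\mathcal L$ with singular value at most $\sqrt\eta$.

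**Theorem 4.** *Assume the hypotheses of Theorem 1 for test A, or those of Theorem 2 for test B. W.h.p. the following hold whenever $\|\hat M-M\|\le\eta^2$ and, for test B, C3 holds:*

1. *$\|\mathcal LT_a\|\le\mathrm{poly}\cdot\eta$ for every $a$.*
2. *$\operatorname{dist}(Z,\mathcal Z)\le\mathrm{poly}\cdot(\|\mathcal LZ\|+\eta)$ for every unit $Z\in E$.*
3. *$\hat{\mathcal Z}$ has dimension $r$ and is within $\mathrm{poly}\cdot\sqrt\eta$ of $\mathcal Z$.*

In particular, the algorithm does not need to know $r$.

### 3.2 Phase 2: From the span to the parameters

We describe the steps on exact inputs. The algorithm performs them on the estimates.

1. Take an orthonormal basis $Z_1,\dots,Z_r$ of $\mathcal Z$, and fix orthonormal $e,e'\in E_{I_\ell}\otimes E_{J_\ell}$. Let the $j$-th columns of matrices $A$ and $A'$ be the contractions of $Z_j$ with $e$ and $e'$ in block $\ell$.
2. For each eigenvector $v$ of $A^+A'$, form $\sum_jv_jZ_j$. This is Jennrich's algorithm, and it gives the $T_a$ up to scale. Factoring $T_a=F_a^t\otimes P_a^t$ gives the unit tensors $\pm F_a^t/\|F_a^t\|$.
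3. For each $t$, let $\lambda_1^t,\dots,\lambda_r^t$ be the dual basis to these unit tensors. Recover the utilities from
$$g\big(\theta_i^{(a)}-\theta_n^{(a)}\big)=\frac{\langle\lambda_a^t,M^{t,i}\rangle}{\langle\lambda_a^t,M^t\rangle}. \tag{2}$$
4. Rebuild the $T_a$ from the utilities, and solve $M=\sum_aq_aT_a$ for $q$ by least squares.

**Theorem 5.** *Assume the hypotheses of Theorem 1 or Theorem 2. W.h.p. the following holds for every $\zeta\le1/\mathrm{poly}$. Given a subspace within $\zeta$ of $\mathcal Z$, and estimates of the tensors in (1) with error at most $\zeta$, Phase 2 is $(\mathrm{poly}\cdot\zeta)$-accurate.*

## 4 Discussion

With two answers per user, the number of learnable types equals the number of available pairs up to logarithmic factors, and computation is no obstacle to reaching it. Below that limit, an inverse-polynomial perturbation destroys every unidentifiable instance. Above it, the obstruction is simple. Reversing the utilities of a type leaves the second moment unchanged, and the first moment carries too few bits to say which types were reversed.

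The results have several limitations. The exponent of $\Lambda$ is large and we have not optimized it. Where the conditions of [4] hold, their sample bound is better, and it applies to any expander, whereas our graph must contain $G_p$. For odd $\ell$ we need C3 to reach $N^{\ell/2}$. For $\ell\ge3$ a polynomial gap remains between the algorithm and Theorem 3. Finally, Theorem 3 concerns conditionally independent answers. Overlapping comparisons taken from a single ranking may carry more information.

# Supplementary material

## A Proof of Theorems 1 and 2

A given set of at most $\ell$ edges is shown to a user with probability at least $n^{-2\ell}$. By the Chernoff and Hoeffding inequalities, $\mathrm{poly}/\eta^4$ users therefore estimate all the tensors in (1) to error $\eta^2$ w.h.p. Centering is an orthogonal projection and does not increase the error.

Theorems 4 and 5 then give accuracy $\mathrm{poly}\cdot\sqrt\eta$. We fix the constants in this order:

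1. Fix the exponents in $\mathrm{poly}$ so that the total failure probability is at most $1/\Lambda\le\delta$.
2. Fix $C_0$ so that $\mathrm{poly}\cdot\sqrt\eta\le1/\Lambda\le\varepsilon$.
3. Fix the constant $C_1$ of Lemma B.1 below.
4. Take $C$ large.

All computations are linear algebra on matrices of size $n^{O(\ell)}$ at precision $\Lambda^{-O(1)}$. ∎

## B Proof of the performance guarantee for Phase 1 in Theorem 4

Under the hypotheses of either theorem, $r\le(p-1)^\ell$, $q_a\ge1/\mathrm{poly}$ and $\|T_a\|\le p^\ell$. Since $r\ge1$, the hypotheses also force $p\ge CL$.

For a subspace $W\subset E_S$, write $[W]=W\otimes E_{S^c}\subset E$. Given an integer $k\ge2$, let $U_a^I\subset E_I$ consist of the centered vectors $(f(\theta_i^{(a)}))_{i\in I}$, where $f$ ranges over polynomials of degree less than $k$. This space has dimension at most $k$ and depends only on the utilities of type $a$ in group $I$. Put
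$$U_a^S=\bigotimes_{I\in S}U_a^I,\qquad W_S=\sum_{a=1}^rU_a^S .$$

### B.1 Five lemmas

The proofs of these lemmas are in Appendix C.

**Lemma B.1.** *Let $k=\lceil C_1L\rceil$, with $C_1$ large in terms of $C_0$ and $\ell$. There are matrices $\bar P_a^t\in U_a^{I_t}\otimes U_a^{J_t}$ such that $\bar T_a=\bigotimes_t\bar P_a^t$ satisfies $\|T_a-\bar T_a\|\le\eta^2$.*

We fix this $k$ and put $\bar M=\sum_aq_a\bar T_a$. The column space of $\bar M_S$ lies in $W_S$. Taking $C$ large ensures $k\le p$, so fixed powers of $k$ are at most $\mathrm{poly}$.

**Lemma B.2.** *Suppose that $\|\hat M-M\|\le\eta^2$.*

1. *$\|R_SM_S\|_2$ and $\|R_S\bar M_S\|_2$ are at most $3\eta$.*
2. *Suppose that $W$ contains the column space of $M_S$ or of $\bar M_S$, and let $Q$ be the orthogonal projector onto $W^\perp$. Then $\|Q-QR_S\|_2\le\eta$. In particular, $\operatorname{dist}(Z,[W])\le\|R_SZ\|+\eta$ for every unit $Z$.*
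3. *Replacing $\hat M$ by $M$ in the definition of $R_S$ changes it by at most $2\eta$ in operator norm.*

**Lemma B.3.** *Assume C1. Choose a nonempty set of blocks and a type $a_t$ for each chosen block $t$, and let $X=\bigotimes_tP_{a_t}^t$. Let $\lambda$ be a unit tensor in the corresponding space $E_S$, independent of the utilities appearing in $X$. Then w.h.p. $|\langle\lambda,X\rangle|\ge1/\mathrm{poly}$. Consequently, if $B\subsetneq E_S$ is a subspace independent of those utilities, then w.h.p. $\operatorname{dist}(X,B)\ge1/\mathrm{poly}$.*

**Lemma B.4.** *Assume C2. W.h.p., $\|R_{S_0}R_{S_0^c}T_a\|\le\mathrm{poly}\cdot\eta$ for all $a$ and all $\hat M$ with $\|\hat M-M\|\le\eta^2$.*

**Lemma B.5.** *Assume C1. There is a constant $C_2$, depending only on $\ell$, for which the following holds when $p\ge(k/\kappa)^{C_2}$. Choose a set $S$ of $s$ groups and a type $a_I$ for each $I\in S$, and let $U=\bigotimes_{I\in S}U^I_{a_I}$. Let $B\subset E_S$ be determined by the utilities that do not appear in $U$, with $\dim B\le(\kappa/k)^{C_2}p^s$. Then w.h.p. either C3 fails with $x_0=1/(8\ell k^2)$, or*
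$$\operatorname{dist}(Z,B)\ge\|Z\|/\mathrm{poly}\qquad\text{for all }Z\in U.$$

For even $\ell$, write $T_a=X_a\otimes Y_a$, where $X_a$ is the product over the first $\ell/2$ blocks and $Y_a$ is the product over the rest.

The least singular value of a matrix with $r$ columns is at least $r^{-1/2}$ times the least distance from a column to the span of the others. Each family below lives in a space of dimension at least $(p-1)^\ell\ge r$. So Lemma B.3 shows that w.h.p.
$$\{T_a\}_a,\quad\{F_a^t\}_a,\quad\text{and for even }\ell\text{ also }\{X_a\}_a,\ \{Y_a\}_a,\quad\text{have least singular value}\ \ge1/\mathrm{poly}. \tag{3}$$

### B.2 Parts 1 and 2 for test A

**The components pass the test.** By (3), there is a vector $y_a$ of norm at most $\mathrm{poly}$ with $\langle y_a,Y_c\rangle=\mathbf 1\{c=a\}$. Then $M_{S_1}y_a=q_aX_a$, and Lemma B.2(1) gives $\|R_{S_1}X_a\|\le\mathrm{poly}\cdot\eta$. The same argument bounds $R_{S_1^c}Y_a$. Lemma B.4 bounds the third coordinate of $\mathcal LT_a$. This proves part 1.

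**Reducing to $r^2$ unknowns.** Let $Z$ be a unit tensor and put $\zeta=\|\mathcal LZ\|+\eta$. Apply Lemma B.2(2) to $\operatorname{span}\{X_a\}$ and to $\operatorname{span}\{Y_a\}$. It shows that $Z$ is within $2\zeta$ of a tensor
$$Z'=\sum_{a,a'}z_{aa'}\,X_a\otimes Y_{a'}.$$

Let $Q$ and $Q'$ project onto $W_{S_0}^\perp$ and $W_{S_0^c}^\perp$. The same lemma gives
$$\|(Q\otimes Q')Z\|\le\|R_{S_0}R_{S_0^c}Z\|+2\eta\le2\zeta .$$
The kernel of the projector $Q\otimes Q'$ is $\mathcal T=[W_{S_0}]+[W_{S_0^c}]$. Hence $\operatorname{dist}(Z',\mathcal T)\le4\zeta$.

**Bounding the cross terms.** Fix $a\ne a'$ and define
$$\begin{aligned}B={}&[\operatorname{span}\{X_c:c\ne a\}]+[\operatorname{span}\{Y_c:c\ne a'\}]+\sum_{c\ne a,a'}\big([U_c^{S_0}]+[U_c^{S_0^c}]\big)\\&+[U_a^{I_\ell}]+[U_a^{J_\ell}]+[U_{a'}^{I_1}]+[U_{a'}^{J_1}].\end{aligned}$$
This subspace has three properties.

- It contains $X_c\otimes Y_{c'}$ for every $(c,c')\ne(a,a')$. It also contains $\mathcal T$, because the last four terms contain $[U_a^{S_0}]$, $[U_a^{S_0^c}]$, $[U_{a'}^{S_0}]$ and $[U_{a'}^{S_0^c}]$ respectively.
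- It does not depend on the utilities of type $a$ in the first $\ell/2$ blocks, or on those of type $a'$ in the last $\ell/2$ blocks. These are exactly the utilities appearing in $X_a\otimes Y_{a'}$.
- It is a proper subspace when $C$ is large, because
$$\frac{\dim B}{\dim E}\le\frac{2r+2rk^\ell}{(p-1)^\ell}+\frac{4k}{p-1}<1.$$

By Lemma B.3, w.h.p. $\operatorname{dist}(X_a\otimes Y_{a'},B)\ge1/\mathrm{poly}$ for all $a\ne a'$. This event does not depend on $Z$. On it,
$$|z_{aa'}|/\mathrm{poly}\le\operatorname{dist}(Z',B)\le\operatorname{dist}(Z',\mathcal T)\le4\zeta .$$
So $Z$ is within $\mathrm{poly}\cdot\zeta$ of $\sum_az_{aa}T_a$, which proves part 2.

### B.3 Parts 1 and 2 for test B

For large $C$, the hypothesis of Theorem 2 and $r\ge1$ give
$$3rk^\ell p^{-\ell}+2k/p\le(\kappa/k)^{C_2},\qquad CL^2\ge8\ell k^2. \tag{4}$$
These inequalities justify each use of Lemma B.5 below.

**Isolating one type.** Let $|S|=\ell$. Apply Lemma B.5 to $U=U_a^S$ and $B=\sum_{c\ne a}U_c^S$. It yields a linear map $\Phi_a^S$ on $E_S$, of norm at most $\mathrm{poly}$, that is the identity on $U_a^S$ and zero on $U_c^S$ for $c\ne a$. To construct it, project orthogonally onto $U+B$ and then onto $U$ along $B$.

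**The components pass the test.** We have $\bar M_S(\Phi_a^{S^c})^T=q_a(\bar T_a)_S$. Lemmas B.2(1) and B.1 now give $\|R_ST_a\|\le\mathrm{poly}\cdot\eta$. This proves part 1.

**Bounding the cross terms.** Let $Z$ be a unit tensor and put $\zeta=\|\mathcal LZ\|+\eta$. By Lemma B.2(2) for $S_0$ and $S_0^c$, the tensor $Z$ is within $2\zeta$ of
$$Z'=\sum_{a,a'}Z_{aa'},\qquad Z_{aa'}\in U_a^{S_0}\otimes U_{a'}^{S_0^c}.$$
Since $Z_{aa'}=\Phi_a^{S_0}\Phi_{a'}^{S_0^c}Z'$, each summand has norm at most $\mathrm{poly}$.

Choose a set $S$ of $\ell$ groups containing $I_1$ and $J_1$. Lemma B.2(2) gives $\operatorname{dist}(Z',[W_S])\le3\zeta$. For $a\ne a'$ let
$$B=\sum_{c\ne a}[U_c^{S_0}]+\sum_{c\ne a'}[U_c^{S_0^c}]+\sum_{c\ne a,a'}[U_c^S]+[U_a^{J_1}]+[U_{a'}^{I_1}].$$
This subspace contains $[W_S]$ and every summand of $Z'$ other than $Z_{aa'}$. It does not depend on the utilities of $a$ in the groups $I_t$, or on those of $a'$ in the groups $J_t$. Its dimension is at most $3rk^\ell p^\ell+2kp^{2\ell-1}$. By (4), Lemma B.5 applies with $U=U_a^{S_0}\otimes U_{a'}^{S_0^c}$, and gives
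$$\|Z_{aa'}\|\le\mathrm{poly}\cdot\operatorname{dist}(Z',B)\le\mathrm{poly}\cdot\zeta .$$
Thus $Z$ is within $\mathrm{poly}\cdot\zeta$ of $Z''=\sum_aZ_{aa}$.

**Identifying the diagonal terms.** Fix a block $t$, and now choose a set $S$ of $\ell$ groups containing $I_t$ and $J_t$. The column space of $\bar M_S$ lies in
$$W=\sum_c\bar P_c^t\otimes U_c^{S\setminus\{I_t,J_t\}},$$
and the $c$-th summand is contained in $U_c^S$. By Lemma B.2(2), $Z''$ is within $\mathrm{poly}\cdot\zeta$ of $[W]$. Applying $\Phi_a^S$ shows that $Z_{aa}$ is within $\mathrm{poly}\cdot\zeta$ of $[\operatorname{span}\bar P_a^t]$.

This holds for every $t$. The orthogonal projectors onto these $\ell$ subspaces commute, and their product projects onto $\operatorname{span}\bar T_a$. So $Z_{aa}$ is within $\mathrm{poly}\cdot\zeta$ of its projection $z_a\bar T_a$. By (3) and Lemma B.1, $\|\bar T_a\|\ge1/\mathrm{poly}$, and hence $|z_a|\le\mathrm{poly}$. Replacing $\bar T_a$ by $T_a$ costs $\mathrm{poly}\cdot\eta^2$. This proves part 2.

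### B.4 Part 3

By part 1 and (3), every unit $Z\in\mathcal Z$ has $\|\mathcal LZ\|\le\mathrm{poly}\cdot\eta\le\sqrt\eta$. The min–max principle gives $\dim\hat{\mathcal Z}\ge r$.

By part 2, every unit vector of $\hat{\mathcal Z}$ is within $\mathrm{poly}\cdot\sqrt\eta<1$ of $\mathcal Z$. So $\dim\hat{\mathcal Z}=r$. For subspaces of equal dimension, the largest such distance equals the operator norm of the difference of the projectors. ∎

## C Proof of the technical lemmas

### C.1 Proof of Lemma B.1

We use Bernstein's theorem [24, Theorem 8.2]. If a function is analytic and bounded by $1$ in the ellipse with foci $\pm1$ and semi-axis sum $\sigma>1$, then a polynomial of degree less than $k$ approximates it on $[-1,1]$ to within $2\sigma^{1-k}/(\sigma-1)$.

Let $\beta=\log b\ge1$. The function $g$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}z|\le\pi/2$. After rescaling $[-\beta,\beta]$ to $[-1,1]$, we may take $\sigma=1+1/\beta$. This gives a polynomial $\bar g$ of degree less than $k$ with
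$$\sup_{|z|\le\beta}|g(z)-\bar g(z)|\le2\beta(1+1/\beta)^{1-k}\le4\beta\Lambda^{-C_1/2}.$$

Define $\bar P_a^t$ in the same way as $P_a^t$, with $\bar g$ in place of $g$. The polynomial $\bar g(x-y)$ has degree less than $k$ in each variable, so $\bar P_a^t\in U_a^{I_t}\otimes U_a^{J_t}$. Finally, $\|T_a-\bar T_a\|\le\mathrm{poly}\cdot\Lambda^{-C_1/2}\le\eta^2$ for large $C_1$. ∎

### C.2 Proof of Lemma B.2

Write $A=\hat M_S$. Both $M_S$ and $\bar M_S$ are within $2\eta^2$ of $A$. Since $x/(x^2+\eta^2)\le1/(2\eta)$, we have $\|R_SA\|_2\le\eta/2$. Together with $\|R_S\|_2\le1$, this gives (1).

For (2), note that $\|QA\|_2\le2\eta^2$ and
$$Q-QR_S=QA\cdot A^T(AA^T+\eta^2)^{-1}.$$
The second factor has norm at most $1/(2\eta)$.

For (3), put
$$H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\Gamma=(H-\mathrm i\eta)^{-1}.$$
Then $\Gamma$ is normal, $\|\Gamma\|_2\le1/\eta$, and
$$\operatorname{diag}(R_S,R_{S^c})=\eta^2\,\Gamma^*\Gamma=\eta^2\,\Gamma\Gamma^*. \tag{5}$$
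By the resolvent identity, changing $A$ by at most $\eta^2$ changes $\Gamma$ by at most $1$. It therefore changes (5) by at most $2\eta$. ∎

### C.3 Proof of Lemma B.3

**Decoupling.** Consider $s$ disjoint families of at most $p$ random variables each, all independent. Let
$$V=\sum_{i_1,\dots,i_s}\lambda_{i_1\dots i_s}\,f(x_{i_1},\dots,x_{i_s}),\qquad\|\lambda\|=1,$$
where $i_j$ ranges over the $j$-th family. Choose an entry of $\lambda$ of absolute value at least $p^{-s/2}$, and freeze all variables except the $s$ that belong to this entry.

Take an independent copy of each of these $s$ variables. Originals and copies can be combined in $2^s$ ways. Let $\square f$ be the alternating sum of $f$ over these combinations.

By $s$ applications of the Cauchy–Schwarz inequality, the probability that $|V|\le\tau$ at all the combinations is at least $\mathbb P(|V|\le\tau)^{2^s}$. Every term of $V$ other than the chosen one misses at least one of the $s$ variables, so it cancels in the alternating sum. Hence
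$$\mathbb P(|V|\le\tau)\le\mathbb P\big(|\square f|\le2^sp^{s/2}\tau\big)^{1/2^s}. \tag{6}$$
The right side does not depend on the frozen variables, so (6) also holds unconditionally.

**The logit kernel.** Since $\lambda$ is centered in every mode, $\langle\lambda,X\rangle$ has the form $V$ with $f=\prod_tg(x_t-y_t)$. The alternating sum factors over the blocks. Let $w,w',v,v'\in[1,b]$ be the exponentials of $x,x',y,y'$. Direct calculation gives
$$g(x-y)-g(x'-y)-g(x-y')+g(x'-y')=\frac{2(w-w')(v-v')(ww'-vv')}{(w+v)(w+v')(w'+v)(w'+v')}.$$
The absolute value of this expression is at least
$$\frac{|x-x'|\;|y-y'|\;|x+x'-y-y'|}{8b^4}.$$
By C1, each of the three factors in the numerator is at most $z$ with probability at most $2z/\rho$. So (6) gives
$$\mathbb P\big(|\langle\lambda,X\rangle|\le\tau\big)\le\mathrm{poly}\cdot\tau^{c},$$
where $c>0$ depends only on $\ell$. Taking $\tau=1/\mathrm{poly}$ proves the first claim. For the second, condition on $B$ and choose a unit $\lambda\perp B$. ∎

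### C.4 Proof of Lemma B.4

By Lemma B.2(3), it suffices to prove the bound with $R_S$ defined from $M$. Fix $a$, and condition on everything except $u=u_a$. With $\Sigma=\sum_cu_c$ we have
$$M(u)=\frac1\Sigma\sum_cu_cT_c,\qquad M'(u)=\frac{T_a-M}{\Sigma}.$$

Form $H(u)$ and $\Gamma(u)$ from $M(u)_{S_0}$ as in Appendix C.2. They are square matrices of size $d=2(p-1)^\ell$. The matrix $\Sigma\,(H-\mathrm i\eta)$ is affine in $u$. By Cramer's rule, each entry of $\Gamma(u)$ is a ratio of polynomials of degree at most $d$.

The real and imaginary parts of an entry are therefore real rational functions of degree at most $2d$, bounded by $1/\eta$ on $[\rho,1]$. Such a function is either constant or takes each value at most $2d$ times, so its total variation is at most $4d/\eta$. Summing over the entries and using the density bound in C2,
$$\mathbb E\,\|\Gamma'(u)\|\le\frac{8d^3}{\rho\,\eta}.$$
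By Markov's inequality, $\|\Gamma'(u)\|\le\mathrm{poly}/\eta$ w.h.p.

Let $R=\operatorname{diag}(R_{S_0},R_{S_0^c})$. Since $\Gamma'=-\Gamma H'\Gamma$, identity (5) gives
$$RH'R=-\eta^4\,\Gamma^*\Gamma'\Gamma^*,\qquad\text{so}\qquad\|RH'R\|\le\eta^2\|\Gamma'\|\le\mathrm{poly}\cdot\eta .$$
The upper right block of $RH'R$ is the flattening of $R_{S_0}R_{S_0^c}(T_a-M)/\Sigma$. We have $\Sigma\le r$, and $\|R_{S_0}R_{S_0^c}M\|\le\mathrm{poly}\cdot\eta$ by Lemma B.2(1). This proves the bound for $a$, and a union bound covers all types. ∎

### C.5 Proof of Lemma B.5

**Conditioning.** Condition on the utilities that do not appear in $U$, which fixes $B$. Divide each interval $\Omega_a$ into $K=8\ell k^2$ equal cells. A utility falls in a cell of probability less than $\gamma$ with probability at most $K\gamma$. So w.h.p. every utility appearing in $U$ falls in a cell of probability at least $1/\mathrm{poly}$.

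Condition on these cells. The utilities remain independent, with densities at most $\mathrm{poly}$. We may assume that, in each of the $s$ groups, every cell contains at least $\kappa p/K$ of them, since otherwise C3 fails.

**Parametrizing $U$.** Each $Z\in U$ is the centered table of values of a polynomial $f$ in $s$ variables, of degree less than $k$ in each. Centering removes every monomial that misses a variable. So $Z$ is a linear function $Z(\phi)$ of the mixed derivative $\phi=\partial_1\cdots\partial_sf$.

Let $\|\phi\|_\infty$ be the maximum of $|\phi|$ on $\prod_{I\in S}\Omega_{a_I}$. Taking $f$ to be the iterated integral of $\phi$ shows that
$$\|Z(\phi)\|\le(\log b)^sp^{s/2}\|\phi\|_\infty\le\mathrm{poly}\cdot\|\phi\|_\infty. \tag{7}$$

**A fixed polynomial.** Let $\|\phi\|_\infty=1$. Markov's polynomial inequality bounds the partial derivative of $\phi$ in mode $I$ by $2k^2/|\Omega_{a_I}|$. So $\phi$ varies by at most $2sk^2/K\le1/2$ on any product of cells. On a product of cells containing a maximizer of $|\phi|$, it has constant sign and $|\phi|\ge1/2$.

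In each of these $s$ cells choose $\nu$ disjoint sets of $p'=\lfloor\kappa p/(K\nu)\rfloor$ items, where $\nu=O(k^s)$ is specified below. This gives $\nu$ grids, no two of which share an item. The tensors in $E_S$ supported on one grid form a space of dimension $(p'-1)^s$, which exceeds $\dim B$ when $C_2$ is large. So grid $j$ supports a unit tensor $\lambda_j\in E_S$ orthogonal to $B$.

The variables $\langle\lambda_j,Z(\phi)\rangle$ are independent. Indeed, $\lambda_j$ is centered, so the inner product equals its inner product with the uncentered table of $f$, which involves only grid $j$.

Apply (6) to each of these variables. Each utility and its copy lie in the same cell, and $\square f$ is, up to sign, the integral of $\phi$ over the box that they span. Thus
$$|\square f|\ge\tfrac12\prod_{I\in S}|x_I-x_I'|.$$
It follows that
$$\mathbb P\big(|\langle\lambda_j,Z(\phi)\rangle|\le\tau\big)\le\mathrm{poly}\cdot\tau^{2c}\le\tau^{c}$$
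for some $c>0$ depending only on $\ell$ and a small enough $\tau=1/\mathrm{poly}$. By independence,
$$\mathbb P\big(\operatorname{dist}(Z(\phi),B)\le\tau\big)\le\tau^{c\nu}.$$

**All polynomials.** The polynomials $\phi$ form a space of dimension at most $k^s$. By (7) and the volume bound for nets, its unit sphere has a net of size at most $(\mathrm{poly}/\tau)^{k^s}\le\tau^{-2k^s}$ that approximates every $Z(\phi)$ to within $\tau/2$.

Take $\nu=\lceil3k^s/c\rceil$. A union bound shows that, except with probability $\tau$, we have $\operatorname{dist}(Z(\phi),B)\ge\frac\tau2\|\phi\|_\infty$ for all $\phi$. Together with (7), this proves the lemma. ∎

## D Proof of Theorem 5 for the error bound of Phase 2

**Exact inputs.** Write $Z_j=\sum_a\Xi_{aj}T_a$. By (3), both $\Xi$ and $\Xi^{-1}$ have norm at most $\mathrm{poly}$. Let $F$ be the matrix with columns $F_a^\ell$, and put $\alpha_a=\langle e,P_a^\ell\rangle$ and $\alpha_a'=\langle e',P_a^\ell\rangle$. Then
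$$A=F\operatorname{diag}(\alpha)\,\Xi,\qquad A'=F\operatorname{diag}(\alpha')\,\Xi .$$

Lemma B.3 gives $|\alpha_a|\ge1/\mathrm{poly}$ for all $a$ w.h.p. For $c\ne a$, apply the lemma to $P_a^\ell$ and the normalization of $\alpha_c'e-\alpha_ce'$. This gives $|\alpha_a\alpha_c'-\alpha_a'\alpha_c|\ge1/\mathrm{poly}$.

Therefore $A$ has least singular value at least $1/\mathrm{poly}$, and
$$A^+A'=\Xi^{-1}\operatorname{diag}(\alpha_a'/\alpha_a)\,\Xi$$
has real eigenvalues separated by at least $1/\mathrm{poly}$. Its eigenvectors are the columns of $\Xi^{-1}$, and $\sum_j(\Xi^{-1})_{ja}Z_j=T_a$. This justifies step 2.

Identity (2) follows from (1) and the definition of the dual basis. Its denominator is $\pm q_a\|F_a^t\|$, which has absolute value at least $1/\mathrm{poly}$.

**Perturbed inputs.** Any orthonormal basis of the given subspace is within $\mathrm{poly}\cdot\zeta$ of an orthonormal basis of $\mathcal Z$. Compare the computation with the exact one in that basis. The computed $A^+A'$ has error at most $\mathrm{poly}\cdot\zeta$.

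After conjugation by $\Xi$, it is a diagonal matrix with gaps at least $1/\mathrm{poly}$ plus an error of size $\mathrm{poly}\cdot\zeta$. Its Gershgorin discs are disjoint, so each contains exactly one eigenvalue. That eigenvalue is real, because the matrix is real. In the eigenvector belonging to disc $a$, the eigenvalue equation bounds every coordinate other than the $a$-th by $\mathrm{poly}\cdot\zeta$ times the norm. So step 2 finds each $\pm T_a/\|T_a\|$ with error $\mathrm{poly}\cdot\zeta$.

Each remaining operation multiplies the error by at most $\mathrm{poly}$:

- Factoring $T_a$ means taking the top singular vector of a perturbed rank-one matrix of norm one.
- The dual bases and the final least-squares problem are well conditioned by (3).
- The denominator in (2) is at least $1/\mathrm{poly}$ in absolute value.
- On $g([-\log b,\log b])$, to which we clip the ratio in (2), the function $g^{-1}$ has derivative $O(b)$. ∎

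## E Proof of Theorem 3

Put $\varepsilon=1/100$ and condition on $q$. For a set $F$ of edges, let $\mu_F$ be the expected product of one user's answers on $F$. A user who is shown the edge set $F_0$ gives the answers $y$ with probability
$$2^{-\ell}\sum_{F\subseteq F_0}\mu_F\prod_{e\in F}y_e .$$
Suppose that two mixtures agree to within $\gamma=2^{-\ell}/(5m)$ in every $\mu_F$ with $|F|\le\ell$. Then the laws of their data are within total variation distance $m2^{\ell-1}\gamma=1/10$.

**A counting bound.** Consider a prior on mixtures under which only $D\ge1$ of these moments vary, and under which any fixed output is accurate with probability at most $\pi$. Rounding the varying moments to a grid of mesh $\gamma$ splits the mixtures into at most $m^{C'D}$ classes, where $C'$ depends only on $\ell$.

Replace the data by data from a fixed representative of the class. This changes the probability of success by at most $1/10$. Within each class, the output is now independent of the mixture. Summing over the classes gives
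$$\mathbb P(\text{success})\le\tfrac1{10}+m^{C'D}\pi. \tag{8}$$

**Every $\ell$.** Here $D\le\ell N^\ell$. A fixed output vector is accurate for a given type with probability at most $(2\varepsilon)^{n-1}$. Since $r\le2^n$,
$$\pi\le r!\;50^{-r(n-1)}\le2^{-nr}.$$
By (8), success with probability $1/2$ requires $nr\le CN^\ell\log m$.

**Even $\ell$.** Write $\theta_i^{(a)}=\frac12+s_a\xi_i^{(a)}$, where the $\xi_i^{(a)}$ are i.i.d. uniform on $[-\frac12,\frac12]$ and the $s_a$ are independent uniform signs. Consider the $2r$ vectors $\pm(\xi_i^{(a)}-\xi_n^{(a)})_{i<n}$. They are pairwise more than $2\varepsilon$ apart in the maximum norm, except with probability at most $2r^2(4\varepsilon)^{n-1}\le0.04$.

Condition on a $\xi$ with this property. A fixed output is then accurate for at most one sign vector $s$, so $\pi\le2^{-r}$.

Since $g$ is odd, $\mu_F$ does not depend on $s$ when $|F|$ is even. Only the moments with odd $|F|\le\ell-1$ vary, so $D\le\ell N^{\ell-1}$. By (8),
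$$\tfrac12\le0.14+m^{C'D}2^{-r},$$
which gives $r\le CN^{\ell-1}\log m$. ∎

## F Proof of Proposition 2.1

Each utility has density $e^x\in[1,2]$ on $\Omega_a=[0,\log2]$, which gives C1.

Divide this interval into $\lceil4/x_0\rceil$ equal cells, each of relative length $h\le x_0/4$. A utility falls in a given cell with probability at least $h\log2>0.69h$. By the Chernoff bound and a union bound, every cell receives at least $hp/2$ utilities of each type from each group, except with probability $O(r/x_0)\,e^{-cpx_0}$.

A subinterval of relative length $x\ge x_0$ contains whole cells of total relative length at least $x-2h\ge x/2$. It therefore contains at least $xp/4$ utilities. ∎
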